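# ℓ₁ solution of linear inequalities with O(mn) Huber problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method of Pinar & Chen finds an ℓ₁ solution of $m$ linear inequalities of rank $n<m$ by minimizing a finite sequence of Huber functions. A new rule for reducing the smoothing parameter is given. For arbitrary real data, and with the Huber problems solved exactly, the resulting method is shown to stop with a primal–dual optimal pair after $O(n(m-n))$ Huber problems. With a suitable exponent in the rule, $(n+1)(m-n)+2$ suffice. For $m\ge n+3$, every stable method, in particular one whose parameters depend continuously on the data, needs more than $n(m-n-2)$ on some instance. Rules that pass the next kink of the solution path by at most a fixed factor can need $2^{n-1}$. All bounds count Huber problems, and not the Newton steps spent in solving them.

## 1. Introduction

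Let $A$ be a real $m\times n$ matrix with rows $a_i$, and let $b\in\mathbb R^m$. The system
$$Ax\le b \tag{1}$$
need not have a solution. Write $r(x)=Ax-b$, and let $e$ be the vector of ones. An ℓ₁ solution of (1) is a solution of

**[P]**
$$\min_x\; G(x)\equiv e^Tr_+(x),$$
where $r_+$ is the componentwise positive part of $r$. Dependent columns can be deleted, and a system of rank $m$ is solved by elimination. We therefore assume that $A$ has rank $n$ and that $1\le n<m$.

Pinar & Chen (1999) smooth $G$ by a Huber function with parameter $\gamma$, and alternate between minimizing the smooth function and reducing $\gamma$. Their main result (Theorem 10) is that this process ends after finitely many iterations with optimal solutions of **P** and its dual. Finite termination is also known for related methods in ℓ₁ regression and linear programming (Madsen & Nielsen (1993), Madsen *et al* (1996), Pinar (2004)).

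The available quantitative results depend on the data. The smoothed dual solution is exact below a threshold (Mangasarian & Meyer (1979)), which González-Sanz & Nutz (2024) determine explicitly. The threshold has no positive lower bound in terms of $m$ and $n$, and solution paths of this type can have exponentially many pieces (Gärtner *et al* (2012), Mairal & Yu (2012)). For an LP-Newton method, which also solves a sequence of projection problems, Li, Matsuno & Shi (2026) obtain an iteration bound that is linear in the bit length of rational data. Their bound for real data is exponential. We know of no earlier bound for Huber continuation that is polynomial in $m$ and $n$ alone.

In this paper we give such a bound and show that it is essentially the best possible. Our method finds the next kink $\theta$ of the path by a ratio test and then sets $\gamma=\Gamma(\theta/\Gamma)^q$, where $\Gamma$ is a fixed scale and $q\ge2$ is an integer. The results are as follows.

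1. For all real $A$ and $b$, the method solves at most $1+(N+1)(1+2\log_q54n)$ Huber problems, where $N=(n+1)(m-n)$. This is $3N+4$ for $q=54n$, and at most $N+2$ for large $q$. For sparse $A$ one may replace $N$ by $m$ plus the number of nonzero entries (Theorem 2).
2. For $m\ge n+3$, every *stable* continuation method solves more than $n(m-n-2)$ Huber problems on some instance (Theorem 3). Stability is a weak form of continuity in the data. It places no limit on the computation spent in choosing $\gamma$, and our method has it. The best worst-case count among stable methods is therefore $n(m-n)+O(m)$.
3. A rule that goes at most a fixed factor beyond the next kink can need $2^{n-1}$ Huber problems, with $m=2n+2$ (Theorem 4). This applies to the method of Pinar & Chen when its free reduction factor is held fixed.

We work in exact arithmetic and do not bound the work inside a Huber problem. In particular, we do not obtain a new strongly polynomial algorithm for linear programming. Such an algorithm was given by OpenAI (2026) and made faster by Li, Tang & Fang (2026). Those algorithms are not continuation methods, and we do not use them.

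The counting argument in Lemma 3 has close precedents. It descends from the lemma of Goemans used in the analysis of Newton's method for fractional optimization (Radzik (1998)). OpenAI (2026) uses polynomial counting to bound the size of a dissociated set of minors by $O(k^2\log k)$ in dimension $k$; see the account in Li, Tang & Fang (2026, Section 4.2). Our version counts in base $q$, which removes the logarithm and gives leading constant one for large $q$. The folding step in Theorem 4 adapts the reflections of Ben-Tal & Nemirovski (2001) and Kaibel & Pashkovich (2011). Allamigeon *et al* (2018) prove an analogous exponential bound for interior point methods.

Section 2 recalls the duality relations and describes the pieces of the path. Section 3 bounds the length of a rapidly decreasing sequence of kinks. Section 4 presents the method and its analysis, and Section 5 contains the lower bounds.

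## 2. Duality and the pieces of the Huber path

For $\gamma>0$ let
$$p(z,\gamma)=\begin{cases}0&z\le0,\\ z^2/(2\gamma)&0<z<\gamma,\\ z-\gamma/2&z\ge\gamma.\end{cases}$$
The Huber problem is

**[HP$^\gamma$]**
$$\min_x\;G_\gamma(x)\equiv\sum_{i=1}^m p(r_i(x),\gamma).$$
Note that $G-m\gamma/2\le G_\gamma\le G$. With $Y=\{y\mid A^Ty=0,\ 0\le y\le e\}$, the duals of **P** and **HP**$^\gamma$ are

**[D]**
$$\min_{y\in Y}\;b^Ty,$$
**[HD$^\gamma$]**
$$\min_{y\in Y}\;b^Ty+\tfrac{\gamma}{2}\|y\|^2.$$

We use the following standard facts (Pinar & Chen (1999), Section 2).

- All four problems have solutions. The solution $y(\gamma)$ of **HD**$^\gamma$ is unique.
- A point $x$ and a vector $y\in Y$ solve **P** and **D** if and only if $y_i=0$ whenever $r_i(x)<0$ and $y_i=1$ whenever $r_i(x)>0$.
- A point $x$ minimizes $G_\gamma$ if and only if the vector with components $\min\{1,\max\{0,r_i(x)/\gamma\}\}$ satisfies $A^Ty=0$. That vector is then $y(\gamma)$.

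### 2.1 Partitions

Let $\pi=(L,F,U)$ be a partition of $\{1,\dots,m\}$, in which some parts may be empty. Define $Z_\pi$ as the polyhedron of pairs $(x,t)$ with $t\ge0$ that satisfy
$$r_L(x)\le0,\qquad 0\le r_F(x)\le te,\qquad r_U(x)\ge te, \tag{2}$$
$$A_F^Tr_F(x)+tA_U^Te=0. \tag{3}$$
For $\gamma>0$, a point $x$ minimizes $G_\gamma$ if and only if $(x,\gamma)\in Z_\pi$ for some $\pi$. In that case $y(\gamma)$ equals $0$ on $L$, $r_F(x)/\gamma$ on $F$, and $1$ on $U$.

The projection $J_\pi$ of $Z_\pi$ on the $t$-axis is a closed interval. The number
$$\kappa(\gamma)=\min\{\min J_\pi\mid \gamma\in J_\pi\}$$
is the smallest parameter that can be reached from $\gamma$ along a single piece of the path.

**LEMMA 1** Let $\gamma>0$.

(i) If $(x,\gamma)$ and $(x^0,0)$ lie in the same $Z_\pi$, then $x^0$ solves **P** and $y(\gamma)$ is the least 2-norm solution of **D**. Moreover, $y(t)=y(\gamma)$ for $0<t\le\gamma$.

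(ii) $y(\gamma)$ solves **D** if and only if $\kappa(\gamma)=0$.

*Proof.* (i) At $x^0$ we have $r_L\le0$, $r_F=0$ and $r_U\ge0$. Hence $x^0$ and $y(\gamma)$ are complementary, and both are optimal. A solution of **D** that also solves **HD**$^\gamma$ has least norm among the solutions of **D**. Along the segment from $(x^0,0)$ to $(x,\gamma)$ the vector $r_F$ is proportional to $t$, so $y(t)$ is constant.

(ii) One implication follows from (i). For the other, let $y=y(\gamma)$ solve **D**. Put $L=\{i\mid y_i=0\}$ and $U=\{i\mid y_i=1\}$, and let $F$ contain the remaining indices. Then $Z_\pi$ contains $(x,\gamma)$ for every minimizer $x$ of $G_\gamma$. By complementarity it also contains $(x^0,0)$ for every solution $x^0$ of **P**. □

We write $\gamma^*=\sup\{\gamma\mid y(\gamma)\text{ solves }\mathbf D\}$ for the threshold of the instance.

## 3. Behaviour of the kinks for small $\gamma$

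Call $\pi$ *basic* if $A_F$ has rank $n$. Then $M=A_F^TA_F$ is nonsingular, and (3) is equivalent to
$$x=x_\pi(t)\equiv M^{-1}(A_F^Tb_F-tA_U^Te). \tag{4}$$
If $\pi$ is basic and $J_\pi$ is nonempty with $\min J_\pi>0$, we call $\min J_\pi$ a *kink*. By the *norm* of a polynomial we mean the sum of the absolute values of its coefficients. This norm is submultiplicative.

**LEMMA 2** Every kink has the form $\alpha(A,b)/\beta(A,b)$ with $\beta(A,b)\neq0$, where $\alpha$ and $\beta$ are integer polynomials of degree at most $2n+1$ and norm at most $m^{2n}$.

*Proof.* The interval $J_\pi$ is described by $t\ge0$ and by sign conditions on the affine functions $r_i(x_\pi(t))-\epsilon t$, where $\epsilon\in\{0,1\}$. If its least element is positive, one of these functions vanishes there and has nonzero slope. By (4) and the Schur complement formula,
$$\det M\cdot\big(r_i(x_\pi(t))-\epsilon t\big)=\alpha-t\beta,$$
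where
$$\alpha=-\det\begin{pmatrix}M&A_F^Tb_F\\ a_i&b_i\end{pmatrix},\qquad \beta=-\det\begin{pmatrix}M&A_U^Te\\ a_i&-\epsilon\end{pmatrix}.$$
In both determinants, the entries of the first $n$ rows have degree at most 2 and norm at most $m$. Those of the last row have degree and norm at most 1. So each determinant has degree at most $2n+1$ and norm at most $(n+1)!\,m^n\le m^{2n}$. □

A single kink can be arbitrarily small. The next lemma shows that the values of such rational functions at one point cannot occupy many widely separated scales.

**LEMMA 3** Let $N\ge2$, $g\ge1$ and $q\ge2$ be integers, and let $\xi\in\mathbb R^N$. For $k=1,\dots,K$, let $P_k$ and $Q_k$ be integer polynomials in $N$ variables, of degree at most $g$ and norm at most $H=2^{gN-1}$, with $Q_k(\xi)\ne0$. Suppose that the numbers $\rho_k=P_k(\xi)/Q_k(\xi)$ are positive and satisfy
$$\rho_1\le\tfrac12,\qquad \rho_{k+1}\le\rho_k^{\,q}\quad(k<K).$$
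Then $K\le(N+1)(1+2\log_q18g)$.

*Proof.* We may assume that $\lambda\equiv K/(N+1)>1$. For $0\le j<q^K$, let $j_1,\dots,j_K$ be the base $q$ digits of $j$, with the least significant first. Put $\mu_j=\prod_k\rho_k^{j_k}$. In passing from $j$ to $j+1$, some digit $j_k$ increases by one and the digits before it drop from $q-1$ to $0$. Hence
$$\frac{\mu_{j+1}}{\mu_j}=\frac{\rho_k}{(\rho_1\cdots\rho_{k-1})^{q-1}}=\rho_1\prod_{i<k}\frac{\rho_{i+1}}{\rho_i^{\,q}}\le\frac12 .$$
Each $\mu_j$ therefore exceeds the sum of all later ones. It follows that the $2^{q^K}$ subset sums of the $\mu_j$ are distinct.

For $S\subseteq\{0,\dots,q^K-1\}$ define
$$R_S=\sum_{j\in S}\prod_{k=1}^KP_k^{j_k}Q_k^{q-1-j_k}.$$
Since $R_S(\xi)=\prod_kQ_k(\xi)^{q-1}\sum_{j\in S}\mu_j$, these integer polynomials are distinct. Their degrees are at most $K(q-1)g$. Because $q\le2^{q-1}$, their norms are at most
$$q^KH^{K(q-1)}\le 2^{gNK(q-1)}.$$
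Thus each coefficient takes one of at most $2^{gNK(q-1)+2}\le2^{gNKq}$ values. The number of monomials is at most
$$\binom{N+K(q-1)g}{N}\le\Big(\frac{3Kqg}{N}\Big)^N,$$
since $N+K(q-1)g\le Kqg$.

Comparing the number of sets $S$ with the number of available polynomials, and using $N^2\le2^{N+1}$, we obtain
$$q^K\le\Big(\frac{3Kqg}{N}\Big)^N gNKq\le\Big(\frac{6Kqg}{N}\Big)^{N+1}.$$
As $K/N\le3\lambda/2$, this gives $q^{\lambda-1}\le9\lambda g$. Finally, $\lambda\le2^{(\lambda+1)/2}\le2q^{(\lambda-1)/2}$. Hence $q^{(\lambda-1)/2}\le18g$, which is the assertion. □

Let $z$ be the number of entries of $A$ different from $0$, $1$ and $-1$. From now on we put
$$N=\min\{(n+1)(m-n),\ m+z\}. \tag{5}$$
Both numbers in (5) are at least $m$.

**THEOREM 1** Let $\Gamma>0$, and let $q\ge2$ be an integer. If $\theta_1,\dots,\theta_K$ are kinks of one instance such that $\theta_1\le\Gamma/2$ and $\theta_{k+1}/\Gamma\le(\theta_k/\Gamma)^q$ for $k<K$, then
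$$K\le(N+1)(1+2\log_q54n).$$

*Proof.* Dividing $b$ by $\Gamma$ divides every interval $J_\pi$ by $\Gamma$. So we may assume that $\Gamma=1$.

We first arrange that all but at most $N$ entries of $(A,b)$ lie in $\{0,1,-1\}$. If $N=m+z$, this already holds. Otherwise choose a nonsingular submatrix $A_B$ of $n$ rows, and take $A_Bx-b_B$ as the new variable. The residual vectors do not change, and (3) is multiplied by a nonsingular matrix. Hence the kinks do not change. In the new instance the rows in $B$ form an identity matrix with zero right-hand side, which leaves $(n+1)(m-n)$ entries.

Collect these $N$ entries in a vector $\xi$. Substitute the other entries into the polynomials of Lemma 2, which increases neither degrees nor norms. Put $g=2n+1$. Since $N\ge m$, we have $m^{2n}\le2^{gN-1}$. Lemma 3 now applies with $\rho_k=\theta_k$, and $18g\le54n$. □

## 4. A continuation method with superlinear reduction

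The method has two constants, a scale $\Gamma>0$ and an integer exponent $q\ge2$.

```
Set γ = Γ/2
repeat
    compute a minimizer x of G_γ with a basic partition π
    compute θ = min J_π by a ratio test
    if θ = 0 then STOP with x_π(0) and y(γ)
    set γ = Γ (θ/Γ)^q
end repeat.
```

### 4.1 Computing a minimizer with a basic partition

Any exact procedure may be used to minimize $G_\gamma$. One choice is the finite Newton method of Madsen & Nielsen (1990), as adapted by Pinar & Chen (1999). Given a minimizer $x$, put
$$L=\{i\mid r_i(x)<0\},\qquad F=\{i\mid 0\le r_i(x)\le\gamma\},\qquad U=\{i\mid r_i(x)>\gamma\}.$$

If $A_F$ has rank less than $n$, choose $h\neq0$ with $A_Fh=0$. Since $A$ has rank $n$, there is an $i\notin F$ with $a_ih\neq0$. Orient $h$ so that $r_i$ moves towards $[0,\gamma]$, and advance along $h$ until a residual outside $F$ first reaches this interval.

The numbers $\min\{1,\max\{0,r_i/\gamma\}\}$ do not change during the move, so the new point is again a minimizer. A row not orthogonal to $h$ has joined $F$, so the rank of $A_F$ has increased. After at most $n$ moves the partition is basic. If a basis of the null space of $A_F$ is updated as rows enter, the total cost is $O(mn^2)$ operations.

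### 4.2 The ratio test and the reduction of $\gamma$

Solve $A_F^TA_Fd=A_U^Te$. By (4), $x_\pi(t)=x+(\gamma-t)d$. The number $\theta$ is the least $t\in[0,\gamma]$ for which this point satisfies (2). It is found from at most $2m$ ratios.

If $\theta=0$, Lemma 1 shows that $x+\gamma d$ and $y(\gamma)$ are optimal. Otherwise $\theta$ is a kink, and the new parameter is computed with $O(\log q)$ multiplications by repeated squaring.

### 4.3 Polynomial termination

Let $\gamma_k$ and $\theta_k$ be the values in iteration $k$, and suppose that the first $K$ iterations do not stop. Then $\theta_1,\dots,\theta_K$ are kinks with
$$\theta_1\le\gamma_1=\Gamma/2,\qquad \theta_{k+1}/\Gamma\le\gamma_{k+1}/\Gamma=(\theta_k/\Gamma)^q. \tag{6}$$
Theorem 1 bounds $K$. Together with Sections 4.1 and 4.2, this proves our main result.

**THEOREM 2** Let $A$ and $b$ be arbitrary real data with $\operatorname{rank}A=n<m$, and let $N$ be given by (5). For every $\Gamma>0$ and every integer $q\ge2$, the method stops after at most
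$$1+(N+1)(1+2\log_q54n)$$
Huber problems. It returns a solution of **P** and the least 2-norm solution of **D**. Apart from the Huber problem, each iteration uses $O(mn^2+\log q)$ arithmetic operations and comparisons.

**COROLLARY 1** The number of Huber problems is

(i) $O(N\log2n)$ if $q=2$;

(ii) at most $3N+4$ if $q=54n$;

(iii) at most $N+2$ if $q=(54n)^{2N+3}$.

In all three cases the additional work per iteration is $O(mn^2)$.

*Proof.* Parts (i) and (ii) are immediate. In (iii) the bound of Theorem 2 is less than $N+3$, and $\log q=O(mn\log2n)$. □

On integer data the same method stops much sooner, and the parameters remain of polynomial length when $q$ is polynomially bounded.

**COROLLARY 2** Let $A$ and $b$ have integer entries of absolute value at most an integer $\Lambda$, and take $\Gamma=\Lambda$. Then at most $2+\log_q\big((2n+2)\log_2m\Lambda\big)$ Huber problems are solved. Each $\gamma_k$ is a rational number with $O(qn\log m\Lambda)$ bits.

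*Proof.* By Lemma 2, each kink is a ratio of two positive integers that are at most $(m\Lambda)^{2n+1}$. This gives the bound on the bit length, and also $\theta_K/\Gamma\ge(m\Lambda)^{-2n-2}$. On the other hand, (6) gives $\theta_K/\Gamma\le2^{-q^{K-1}}$. □

Theorem 2 also covers ℓ₁ regression. For the system $Ax\le b$, $-Ax\le-b$, we have $G(x)=\|Ax-b\|_1$, and $G_\gamma$ is the symmetric Huber function of Madsen & Nielsen (1993). So an exact ℓ₁ estimate is obtained from $O(mn)$ Huber estimates.

Any fixed real exponent $q>1$ also gives $O(N\log2n)$ Huber problems. To see this, apply Theorem 1 with exponent 2 to every $j$th kink, where $j=\lceil1/\log_2q\rceil$.

## 5. Lower bounds

By a *continuation method* we now mean any procedure that solves **HP**$^\gamma$ for parameters $\gamma_1\ge\gamma_2\ge\cdots$ and does not stop before $y(\gamma_k)$ solves **D**.

The method of Pinar & Chen (1999) is of this kind. It starts from the largest absolute least squares residual and distinguishes two cases. In the first, $\gamma$ may be reduced by any factor. We take a fixed factor $c\in(0,1)$, and do not analyse the heuristic used in their code. In the second case the method moves along a segment in one of the sets $Z_\pi$. In both cases
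$$\gamma_{k+1}\ge c\,\kappa(\gamma_k). \tag{7}$$

### 5.1 Stable methods

Some restriction is needed for a lower bound, because a method could compute $\gamma^*$ by enumeration and then solve a single Huber problem. Call an instance $I=(A,b)$ *regular* if (1) is inconsistent and $Ax\le0$ holds only for $x=0$. Call a continuation method *stable* if the following hold at every regular instance $I$.

**(S1)** There are $\varepsilon>0$ and an open neighbourhood of $I$ on which $\gamma_1\ge\varepsilon$.

**(S2)** For every $k$ and every $\delta>\gamma^*(I)$, there are $\varepsilon>0$ and an open neighbourhood of $I$ on which $\gamma_k\ge\delta$ implies $\gamma_{k+1}\ge\varepsilon$.

These conditions refer to all runs of the method, and only to parameters that are actually generated.

Suppose that $\gamma_1$ is a positive continuous function of the data at regular instances. Suppose also that $\gamma_{k+1}$ is a function of $(A,b,\gamma_1,\dots,\gamma_k)$ that is positive and continuous wherever the instance is regular and the parameters exceed $\gamma^*$. Then the method is stable, by compactness. Rules based on the next kink need not be continuous, but they are covered by the following lemma.

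**LEMMA 4** Let $I$ be regular and let $\delta>\gamma^*(I)$. There is an $\varepsilon>0$ such that $\kappa(\gamma)\ge\varepsilon$ for all $\gamma\ge\delta$ and all instances sufficiently near $I$.

*Proof.* Suppose not. Then there are instances $I_j\to I$, numbers $t_j\to0$ and partitions whose intervals for $I_j$ contain both $t_j$ and $\delta$. Passing to a subsequence, we may assume that the partition is always the same $\pi$. Choose $(x_j,\delta)$ and $(x_j',t_j)$ in $Z_\pi(I_j)$.

By regularity there is a $\sigma>0$ such that $\max_ia_ix\ge\sigma\|x\|$ for all $x$, uniformly over instances near $I$. Each of $x_j$ and $x_j'$ minimizes $G$ or some $G_t$ with $t\le\delta$ for the instance $I_j$. So its value of $G$ is at most $G(0)+m\delta/2$, and both sequences are bounded.

Taking limits in (2) and (3), we find points $(x,\delta)$ and $(x',0)$ in $Z_\pi(I)$. By Lemma 1, $y(\delta)$ solves **D** for $I$. This contradicts $\delta>\gamma^*(I)$. □

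Our method has $\theta_k\ge\kappa(\gamma_k)$. It is therefore stable whenever $\Gamma$ is a positive continuous function of the data, for example a constant. By (7), the method of Pinar & Chen with a fixed factor is stable as well.

**THEOREM 3** Let $m\ge n+3$. For every stable continuation method there is a regular $m\times n$ instance on which it solves at least $n(m-n-2)+1$ Huber problems.

*Proof.* Put $\mu=m-n-2$. We consider the systems
$$x\le0,\qquad E^Tx\le h,\qquad -e^Tx\le1,\qquad -u^Tx\le-1, \tag{8}$$
where $E\ge0$ is an $n\times\mu$ matrix, $h\ge0$, and $0\le u\le e/2$. The first and last groups of inequalities are incompatible. The homogeneous forms of the first and third groups force $x=0$. Hence every system (8) is regular.

Write $y=(v,w,f,y_0)$ according to the four groups. Then
$$A^Ty=v+Ew-fe-y_0u,\qquad b^Ty=h^Tw+f-y_0 .$$
The optimal value of **D** is $-1$. Its solutions are the vectors $(u-Ew,w,0,1)$ with $w$ in
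$$\Omega=\{w\mid 0\le w\le e,\ Ew\le u,\ h^Tw=0\}.$$
The squared norm of such a solution is $\psi(w)=1+\|w\|^2+\|u-Ew\|^2$.

*The stages.* Initially the first row of $E$ consists of ones, $u_1=1/2$, and all other entries of $E$, $u$ and $h$ are zero. We regard $h^T$ as row $n+1$ of $E$, and proceed in stages $k=2,\dots,n+1$.

During stage $k$ the entries $u_1,\dots,u_{k-1}$ are positive, the remaining entries of $u$ are zero, and all rows after row $k$ are zero. The $\mu$ entries of row $k$ are made positive one at a time. At the end of a stage $k\le n$, we give $u_k$ an arbitrarily small positive value. Thus $n\mu$ entries of $E$ and $h$ are changed in all.

*Claim.* Suppose that row $k$ still has a zero entry during stage $k$. Then one such entry can be chosen so that, when it is replaced by $s>0$, the threshold of the new instance tends to zero as $s\to0$.

Let $S$ be the set of positions of the positive entries of row $k$. On $\Omega$, row $k$ imposes exactly the conditions $w_l=0$ for $l\in S$. For $l\notin S$, the $l$th unit vector is a feasible direction of $\Omega$ at $w=0$. The derivative of $\psi$ in this direction is
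$$-2\sum_{j\le n}u_jE_{jl}\le-1.$$
Hence the unique minimizer $w^*$ of $\psi$ on $\Omega$ is nonzero. Choose $l$ with $w_l^*>0$. Then $l\notin S$, and we replace entry $l$ of row $k$ by $s\in(0,1/2]$.

The set $\Omega$ is replaced by $\Omega\cap\{w_l=0\}$, on which $\psi$ is unchanged. So every solution of the new problem **D** has squared norm at least $\psi(w^*)+\Delta$, where $\Delta>0$ does not depend on $s$.

Let $y^*=(v^*,w^*,0,1)$ be the old least norm solution. If $k=n+1$, put $\hat y=y^*$. Otherwise put
$$\hat y=\big(v^*+sw_l^*(e-e_k),\ w^*,\ sw_l^*,\ 1\big),$$
where $e_k$ is the $k$th unit vector. In both cases $\hat y$ is feasible for the new instance, and $b^T\hat y=-1+sw_l^*\le-1+s$. For small $s$ we also have $\|\hat y\|^2\le\psi(w^*)+\Delta/2$.

If $y(\gamma)$ solves the new problem **D**, comparison with $\hat y$ in **HD**$^\gamma$ gives
$$-1+\tfrac\gamma2\big(\psi(w^*)+\Delta\big)\le-1+s+\tfrac\gamma2\big(\psi(w^*)+\Delta/2\big).$$
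Hence $\gamma^*\le4s/\Delta$, and the claim is proved.

*Choice of the perturbations.* We maintain an open set $V_j$ containing the current instance, and a number $\varepsilon_j>0$, with the following property. On every instance in $V_j$, all generated parameters among $\gamma_1,\dots,\gamma_j$ are at least $\varepsilon_j$. Condition (S1) supplies $V_1$ and $\varepsilon_1$.

Let $V_j$ and $\varepsilon_j$ be given, with $j\le n\mu$. If a stage has just been completed, choose the new entry $u_k$ so small that the instance stays in $V_j$. Then use the claim to make the $j$th change, so that the resulting instance $I_j$ lies in $V_j$ and has $\gamma^*(I_j)<\varepsilon_j$. Condition (S2) at $I_j$, with $\delta=\varepsilon_j$, supplies an open set $V_{j+1}\subseteq V_j$ containing $I_j$ and a number $\varepsilon_{j+1}\le\varepsilon_j$ with the required property.

On the last instance $I_{n\mu}$, every generated parameter among the first $n\mu$ exceeds the threshold. The method cannot stop at any of them. □

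Corollary 1(iii) and Theorem 3 place the best worst-case count for stable methods between $n(m-n-2)+1$ and $(n+1)(m-n)+2$. The ratio of these bounds tends to one as $n$ and $m-n$ tend to infinity.

### 5.2 Linear reduction rules

We finally show that the exponent in our rule cannot be lowered to one.

**THEOREM 4** Let $0<c\le1$ and $n\ge2$. There are an instance with $m=2n+2$ and a number $\hat\gamma>0$ such that every continuation method satisfying $\gamma_1\ge\hat\gamma$ and (7) solves at least $2^{n-1}$ Huber problems. Moreover, $\|r(x)\|_\infty\ge\hat\gamma$ for all $x$.

The last statement ensures that the initial parameter of Pinar & Chen is covered. By scaling $b$, the number $\hat\gamma$ can be given any positive value.

*Proof.* Put $k=n-1$ and fix $\omega\ge2/\sqrt c$. For $0\le i\le k$ let
$$\phi_i(u,v)=\min_{0\le j<2^i}\big(\omega^{-j}u+\omega^jv\big),\qquad \nu_i=\omega^{2^i-1}.$$

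*A short description of $\phi_k$.* For $i\ge1$, the substitution $j\mapsto2^i-1-j$ shows that
$$\phi_i(u,v)=\min\{\phi_{i-1}(u,v),\ \phi_{i-1}(\nu_iv,u/\nu_i)\}.$$
The two terms are the values of $s\mapsto\phi_{i-1}(u-s,v+s/\nu_i)$ at $s=0$ and at $s=u-\nu_iv$. This function is decreasing, because $\omega^{2j}<\nu_i$ for $j<2^{i-1}$. Therefore
$$\phi_i(u,v)=\max\{\phi_{i-1}(u-s,v+s/\nu_i)\mid s\ge0,\ s\ge u-\nu_iv\}. \tag{9}$$

Let $x=(\tau,s_1,\dots,s_k)$. Define affine functions of $x$ by $(u_k,v_k)=(\tau,1)$ and $(u_{i-1},v_{i-1})=(u_i-s_i,\ v_i+s_i/\nu_i)$. Put
$$Q_\infty=\{x\mid\tau\ge0,\ s_i\ge0,\ s_i\ge u_i-\nu_iv_i\ \ (1\le i\le k)\},\qquad \ell(x)=\frac\tau2+\frac{u_0+v_0}4 .$$
By (9), the maximum of $\ell$ over the points of $Q_\infty$ with a given $\tau$ is $\tau/2+\phi_k(\tau,1)/4$.

This function of $\tau$ is concave and piecewise linear. It has $T=2^k-1$ breakpoints $\tau_j=\omega^{2j+1}$, $0\le j<T$. At $\tau_j$ its slope drops from $\lambda_j$ to $\lambda_{j+1}$, where $\lambda_j=1/2+\omega^{-j}/4\in(1/2,3/4]$.

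*A limiting problem.* Consider the minimization of $p(\tau,\gamma)-\ell(x)$ over $Q_\infty$ for the *test values* $\gamma=\tau_j/2,\ \tau_j,\ 2\tau_j$.

For the first two values, $\lambda_j\gamma$ lies in $(\tau_j/4,\tau_j)$, where the slope is $\lambda_j$. For the third, $\lambda_{j+1}\gamma$ lies in $(\tau_j,2\tau_j)$, where the slope is $\lambda_{j+1}$. On $(0,\gamma)$ the function $p(\cdot,\gamma)$ is strictly convex with derivative $\tau/\gamma$. So the optimal $\tau$ is unique, and it equals $\lambda_j\gamma$, $\lambda_j\gamma$ and $\lambda_{j+1}\gamma$ in the three cases. The three resulting points $(\gamma,\tau)$ are not collinear.

Add a constraint $e^Tx\le R$, with $R$ so large that a minimizer is retained for each test value. This gives a polytope $Q=\{x\mid Cx\le h\}$ with $2n$ inequalities. The set $Q'=\{x\mid Cx\le h+e\}$ is also bounded.

*The instance.* Put $\hat\gamma=2\tau_{T-1}$, and choose $B$ with $B-\ell(x)\ge\hat\gamma$ on $Q'$. For $0<\eta\le1/\hat\gamma$ consider the $2n+2$ inequalities
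$$\tau\le0,\qquad B-\ell(x)\le0,\qquad \eta^{-1}(Cx-h)\le0 .$$
Their matrix has rank $n$. Every $x$ has a residual of at least $\hat\gamma$: the second residual if $x\in Q'$, and one from the last group otherwise.

Fix a test value $\gamma$. On $Q'$ we have
$$G_\gamma(x)=p(\tau,\gamma)-\ell(x)+B-\frac\gamma2+\sum_ip\big(\eta^{-1}(Cx-h)_i,\gamma\big).$$
The last sum is nonnegative and vanishes on $Q$. In particular, $\min G_\gamma$ is bounded independently of $\eta$. Since $p\ge0$ and $p(z,\gamma)\ge z-\gamma/2$, every minimizer satisfies $Cx-h\le O(\eta)e$.

Hence, as $\eta\to0$, the minimizers eventually lie in $Q'$, and all their limit points minimize $p(\tau,\gamma)-\ell(x)$ over $Q$. Fix $\eta$ so small that, for each $j$, no minimizers at $\tau_j/2$, $\tau_j$ and $2\tau_j$ give collinear points $(\gamma,\tau)$.

Each $Z_\pi$ is convex, so no interval $J_\pi$ can contain $[\tau_j/2,2\tau_j]$. It follows that
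$$\gamma\ge2\tau_j\quad\Longrightarrow\quad\kappa(\gamma)>\tau_j/2 .$$
For $j\ge1$ we have $c\tau_j/2\ge2\tau_{j-1}$. By (7) and induction, $\gamma_i\ge2\tau_{T-i}$ and $\kappa(\gamma_i)>0$ for $i=1,\dots,T$. By Lemma 1(ii) the method stops at none of these parameters. It therefore solves at least $T+1=2^{n-1}$ Huber problems. □

The data in Theorem 4 have exponential bit length. This cannot be avoided for rules that always reduce $\gamma$ by at least a fixed factor, since Lemma 2 bounds the kinks of an integer instance from below. We do not know whether the factor $\log2n$ in Corollary 1(i) is necessary for plain squaring.
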